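# Carrying the Clipped Variance: A First-Order Euler Scheme for the Rough Heston Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Euler scheme for the rough Heston model proposes variance increments that may be negative and have to be clipped. Richard, Tan and Yang proved that their running-maximum scheme converges in law, but obtained no rate. We identify this scheme with the U-Clip recursion of Elesedy and Hutter and determine its weak order by bounding the carry. For every Hurst index $H\in(-\frac12,\frac12)$, the order is $H+\frac12$ with the original weights and $\min\{1,(H+\frac12)(H+\frac32)\}$ with integrated weights. Clipping the kernel as well, again without discarding anything, raises the order to $\min\{1,\frac{3+2H}{3-2H}\}$. This gives an explicit scheme with Gaussian increments that has weak order one for every $H>0$, including for discontinuous payoffs. All three exponents are sharp.

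## 1 Introduction

The rough Heston model (El Euch and Rosenbaum, 2019) describes a log-price $Y$ and its non-decreasing integrated variance $X$. Let $\alpha=H+\frac12\in(0,1)$ and $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. The model is

$$
X_t=V_0t+\int_0^tK(t-s)\,(as-\kappa X_s+\sigma M_s)\,ds,\qquad Y_t=-\tfrac12X_t+\rho M_t+\bar\rho M'_t. \tag{1}
$$

Here $V_0,a,\sigma>0$, $\kappa\ge0$, $|\rho|\le1$ and $\bar\rho=\sqrt{1-\rho^2}$. The processes $M,M'$ are orthogonal continuous martingales starting at zero, each with quadratic variation $X$. The case $H\le0$ is called hyper-rough (Jusselin and Rosenbaum, 2020; Abi Jaber, 2021).

A discretization of (1) need not be non-decreasing, so its increments cannot serve as variances. Richard, Tan and Yang (2023) replace it by its running maximum and prove convergence in law. In their Remark 2.7 they note that it is unclear how to adapt the error analysis of the classical Heston model, and they leave a strong rate open. Pathwise uniqueness has since been shown to fail in the rough case (Huber, 2026; Neuman, 2026). We settle the question of the rate in law, which is the rate that governs option prices.

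**Main Idea.** To remove the bias of gradient clipping, Elesedy and Hutter (2023) store the clipped part of each gradient in a *carry* and add it to the next one. They call this U-Clip. Their analysis has two parts: only the cumulative difference between inputs and outputs matters, and a drift keeps that difference small.

We use the same plan with variance increments in place of gradients. Let $g_n$ be the increment proposed at step $n$. Clipping to $[0,\infty)$ with carry $-B_n$ means

$$
u_n=\max\{g_n-B_n,0\},\qquad B_{n+1}=B_n+u_n-g_n,\qquad B_0=0. \tag{2}
$$

Thus $B_n\ge0$ is variance that has been used but not yet earned. Fix a horizon $T$ and put $h=T/N$ and $t_n=nh$.

> **Algorithm 1: Euler with carry**
>
> **Input:** weights $w_1,w_2,\dots$ and independent standard normals $G_n,G'_n$.
>
> Set $B_0=\hat Y_0=0$. For $n=0,\dots,N-1$:
> 1. $g_n\gets V_0h+\sum_{k<n}w_{n-k}z_k$
> 2. compute $u_n$ and $B_{n+1}$ by (2)
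> 3. $z_n\gets ah-\kappa u_n+\sigma\sqrt{u_n}\,G_n$
> 4. $\hat Y_{n+1}\gets\hat Y_n-\frac12u_n+\sqrt{u_n}\,(\rho G_n+\bar\rho G'_n)$

Write $\hat X_n=\sum_{k<n}u_k$ and $\hat M_n=\sum_{k<n}\sqrt{u_k}G_k$. Summing line 1 gives

$$
\hat X_n-B_n=V_0t_n+\sum_{k<n}w_{n-k}\,(at_k-\kappa\hat X_k+\sigma\hat M_k). \tag{3}
$$

By (2), $\hat X$ is the running maximum of the right-hand side. With $w_j=hK(t_j)$, Algorithm 1 is therefore scheme (9) of Richard, Tan and Yang on a uniform grid.

The size of the carry turns out to be governed by the first weight $w_1$. This suggests clipping the kernel too. Its integral is

$$
I(t)=\frac{t^\alpha}{\Gamma(1+\alpha)}=\int_0^\infty(1-e^{-xt})\,\mu(dx),\qquad \mu(dx)=\frac{x^{-1-\alpha}\,dx}{\Gamma(\alpha)\Gamma(1-\alpha)}.
$$

Each component releases its mass at rate $x$. We clip this rate at $1/\tau$, so that the excess mass is released later:

$$
I_\tau(t)=\int_0^\infty\big(1-e^{-\min\{x,1/\tau\}t}\big)\,\mu(dx)=\frac{I(t)}{\Gamma(1-\alpha)}\int_0^{t/\tau}y^{-\alpha}e^{-y}\,dy,\qquad \tau=h^{1/(2-\alpha)}. \tag{4}
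$$

**Summary.** We find the weak order $\nu$ of Algorithm 1 for three weight rules, all with the same cost per path.

| Rule | Weight $w_j$ | Order $\nu$ | $H=0.1$ | $H=-0.3$ |
|---|---|---|---|---|
| (L) left-point | $hK(t_j)$ | $\alpha$ | $0.6$ | $0.2$ |
| (I) integrated | $I(t_j)-I(t_{j-1})$ | $\min\{1,\alpha+\alpha^2\}$ | $0.96$ | $0.24$ |
| (C) clipped | $I_\tau(t_j)-I_\tau(t_{j-1})$ | $\min\{1,\frac{1+\alpha}{2-\alpha}\}$ | $1$ | $2/3$ |

No Feller-type condition is needed. The upper and lower bounds agree up to logarithmic factors.

### 1.1 Motivation: The Cost of Discarding

**Example 1.1 (Discarding negative variance).** Under rule (L) or (I), $g_1$ is Gaussian with mean of order $h$ and standard deviation of order $h^{1+H}$. If $H<0$, taking its positive part adds variance of order $h^{1+H}$ on average. This is far more than the true mean increment, which is of order $h$. Recursion (2) deducts the addition from later steps.

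**Example 1.2 (Discarding kernel mass).** Replacing $K$ by $\min\{K,K(\tau)\}$ lowers $I(t)$ by a constant multiple of $\tau^\alpha$ for every $t\ge\tau$. With (4), the deficit is at most $C\tau^\alpha e^{-t/\tau}$. Its time average is only $O(\tau^{1+\alpha})$.

### 1.2 Related Work

The closest work is Richard, Tan and Yang (2023). Abi Jaber and Attal (2025) use integrated weights in an implicit scheme with inverse Gaussian increments, and prove weak convergence for integrable kernels by a stability argument. Wang, Cui and Zhu (2025) give weak error bounds for a different approximation, built from integer-valued autoregressions. We know of no earlier weak rate for Algorithm 1.

Weak rates are better understood when volatility is a function of a Gaussian process, so that nothing has to be clipped. There the order $\min\{1,3H+\frac12\}$ appears (Gassiat, 2022; Alfonsi and Kebaier, 2026). For the classical Heston model, Mickel and Neuenkirch (2021) analyze absorption and reflection. The full truncation scheme of Lord, Koekkoek and van Dijk (2010) retains negative values in its state, which is a related way of reducing clipping bias.

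Several of our tools have earlier sources. Recursion (2) is the queueing recursion of Lindley (1952). Abi Jaber and El Euch (2019) approximate $K$ by mixtures of exponentials and prove comparison estimates of the kind used for (8) below. Bayer and Breneis (2023) bound the weak error of such kernel approximations in continuous time. The renewal form of the weights goes back to Kaluza (1928) and is related to the nonnegativity-preserving kernels of Alfonsi (2025). Our lower bound uses a discrete, quantitative counterpart of the atom of the rough variance at zero (see Bourdon and Jeannin, 2026).

## 2 Theory

**General Assumptions and Notation.** Positive constants $c,C$ depend only on $T$ and the model parameters, and $N$ is taken sufficiently large. We write $\langle\xi\rangle=1+|\xi|$, $B^*=\max_{n\le N}|B_n|$ and $\mathcal F_n=\sigma(G_k,G'_k:k<n)$. Convolution is denoted by $*$.

We use the following known result (El Euch and Rosenbaum, 2019, and Abi Jaber, Larsson and Pulido, 2019, for $H>0$; Abi Jaber, 2021, for the full range). Equation (1) has a solution that is unique in law, with $\mathbb EX_T<\infty$. For real $\xi$, put

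$$
F(x)=-\tfrac12(\xi^2+i\xi)+(i\rho\sigma\xi-\kappa)x+\tfrac12\sigma^2x^2.
$$

Then $\psi=K*F(\psi)$ has a continuous solution with $\operatorname{Re}\psi\le0$, and

$$
\mathbb Ee^{i\xi Y_t}=\exp\int_0^t\big(V_0F(\psi(s))+a\psi(s)\big)\,ds. \tag{5}
$$

We also use that the Mittag-Leffler functions $E_\alpha$ and $E_{\alpha,\alpha}$ are positive on the real line for $0<\alpha<1$ (Pollard, 1948).

The kernel deficit $\delta_j=I(t_j)-\sum_{l\le j}w_l$ is nonnegative for all three rules. The middle two columns below follow from the monotonicity of $K$ and from (4). The last column defines a non-increasing sequence $\eta_j$.

| Rule | $w_1$ | $\delta_j$ | $\eta_j$ |
|---|---|---|---|
| (L) | $\le Ch^\alpha$ | $\le Ch^\alpha$ | $h^\alpha$ |
| (I) | $\le Ch^\alpha$ | $0$ | $h\,t_{j+1}^{\alpha-1}$ |
| (C) | $\le Ch\tau^{\alpha-1}=C\tau$ | $\le C\tau^\alpha e^{-t_j/\tau}$ | $h\,t_{j+1}^{\alpha-1}+\tau^\alpha e^{-t_j/\tau}+\tau^{1+\alpha}(t_j+\tau)^{\alpha-1}$ |

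Put $\bar\eta=h\sum_{j<N}\eta_j$ and

$$
\varepsilon_N=\begin{cases}h^\alpha&\text{for (L)},\\ h+h^{\alpha+\alpha^2}(\log N)^{1+\alpha}&\text{for (I)},\\ h+h^{(1+\alpha)/(2-\alpha)}(\log N)^{1+\alpha}&\text{for (C)}.\end{cases}
$$

Since $h\le\tau\le h^{1/2}$, in each case

$$
ch\le\bar\eta\le C\varepsilon_N,\qquad (w_1\log N)^{1+\alpha}\le C\varepsilon_N,\qquad \eta_0+w_1\le Ch^{\alpha/2}. \tag{6}
$$

### 2.1 Convergence Results

We begin with the case of most practical interest.

**Theorem 2.1.** *Let $0<H<\frac12$ and $|\rho|<1$, and use rule (C). For every payoff $\Phi$ of finite total variation $\operatorname{TV}(\Phi)$,*

$$
|\mathbb E\Phi(\hat Y_N)-\mathbb E\Phi(Y_T)|\le C\operatorname{TV}(\Phi)\,h.
$$

This covers puts and digital options. It follows from part 2 of the next theorem by integration by parts, since $\frac{1+\alpha}{2-\alpha}>1$ when $H>0$.

**Theorem 2.2 (Weak error).** *Let $-\frac12<H<\frac12$ and use any of the three rules.*

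1. *For all real $\xi$ and all $n\le N$,*
$$|\mathbb Ee^{i\xi\hat Y_n}-\mathbb Ee^{i\xi Y_{t_n}}|\le C|\xi|\langle\xi\rangle^{32/\alpha}\varepsilon_N.$$
2. *If $|\rho|<1$, then*
$$\sup_y|\mathbb P(\hat Y_N\le y)-\mathbb P(Y_T\le y)|\le C\varepsilon_N.$$

Part 1 gives an error $O(\varepsilon_N)$ for Schwartz payoffs, uniformly over grid maturities. Dividing by $|\xi|$ and letting $\xi\to0$ gives the same bound for the log contract $\Phi(y)=y$. This payoff already shows that the exponents cannot be improved.

**Theorem 2.3 (Sharpness).** *Let $\nu$ be the order listed in Section 1. If $a<\kappa V_0$, then for every rule and every $H\in(-\frac12,\frac12)$,*

$$
\max_{n\le N}|\mathbb E\hat Y_n-\mathbb EY_{t_n}|\ge h^\nu(\log N)^{-C}.
$$

*The weaker condition $a\ne\kappa V_0$ suffices for rule (L), for rule (I) with $\alpha+\alpha^2>1$, and for rule (C) with $H>0$. No condition is needed for rule (I) with $\alpha+\alpha^2<1$.*

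### 2.2 Variance Transformations

The next lemma plays the role of the gradient transformation lemma of Elesedy and Hutter. It applies to any way of repairing the proposed increments, and charges the repair only for its cumulative effect.

**Lemma 2.4 (Variance transformation).** *In Algorithm 1, replace (2) by any choice of $u_n\ge0$ as a measurable function of $G_0,\dots,G_{n-1}$. Define $B_n=\sum_{k<n}(u_k-g_k)$ and*

$$
\Xi_n=\bar\eta+B^*+\sum_{k<n}\eta_{n-1-k}u_k.
$$

*There is a constant $C_0$ with the following property. If $U=C_0|\xi|\langle\xi\rangle^7\Xi_n$ satisfies $\mathbb Ee^U<\infty$, then*

$$
|\mathbb Ee^{i\xi\hat Y_n}-\mathbb Ee^{i\xi Y_{t_n}}|\le\mathbb E\big[e^{-\bar\rho^2\xi^2\hat X_n/2}\,Ue^U\big].
$$

For plain clipping, $B^*$ is the sum of all the negative parts. For (2), it is the largest debt outstanding at any one time.

### 2.3 Carry Bounds

The carry bound for U-Clip assumes that the mean input lies strictly inside the clip region. That assumption fails here, because one negative shock can keep $g_n$ negative for many steps. The shape of the kernel and the drift $a>0$ take its place.

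**Proposition 2.5 (Carry bound).** *For each rule there is a random variable $\Omega\ge0$, with $\mathbb P(\Omega>y)\le Ne^{-cy}$ for $y>0$, such that*

$$
B^*\le Cw_1\Omega\,\min\{1,w_1\Omega\}^\alpha.
$$

*In particular,*

$$
\|B^*\|_2\le C(w_1\log N)^{1+\alpha}\le C\varepsilon_N. \tag{7}
$$

*Sketch Proof.* While the carry is positive, the scheme receives no noise. Inverting the kernel shows that old debts cannot enlarge the current one, so only the last shock matters. That shock overshoots by at most $Cw_1\Omega$. The drift cancels the overshoot within time $Cw_1\Omega$, and the kernel has mass $C(w_1\Omega)^\alpha$ over such a period. ∎

**Proposition 2.6 (Matching lower bound).** *Under rule (I),*

$$\max_{n\le N}\mathbb EB_n\ge h^{\alpha+\alpha^2}(\log N)^{-C}.$$

Full proofs of all the results are in Section 5.

## 3 Conclusion

Reading the running maximum as a carry splits the weak error into a quadrature term and a debt of order at most $w_1^{1+\alpha}$, up to logarithms. With left-point weights, the quadrature term dominates. With integrated weights, the debt limits the order exactly when $H<\frac{\sqrt5-2}{2}\approx0.118$. Postponing the singular part of the kernel balances the two errors. It gives order one throughout the rough regime and order above one half throughout the hyper-rough regime.

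## 4 Suggestions for Future Work

- Remove the logarithmic gaps and prove lower bounds at a fixed maturity.
- Extend the analysis from payoffs at one date to path-dependent payoffs.
- Decide whether some choice of weights gives order one for $H<0$.
- Compare the three rules numerically. We report no experiments here.

## 5 Omitted Proofs

### 5.1 Proof of Lemma 2.4

*Regularity of $\psi$.* We first show that

$$
|\psi(t)-\psi(s)|\le|F(0)|\,(I(t)-I(s)),\qquad0\le s\le t\le T. \tag{8}
$$

Extend $\psi$ by zero to negative times. Fix $\ell>0$ and let $\chi(t)=\psi(t)-\psi(t-\ell)$. Then $\chi=K*(\varphi+q\chi)$, where

$$
\varphi=F(0)\mathbf 1_{[0,\ell]},\qquad q(t)=i\rho\sigma\xi-\kappa+\tfrac12\sigma^2\big(\psi(t)+\psi(t-\ell)\big).
$$

The function $q$ is bounded on $[0,T]$ and $\operatorname{Re}q\le0$.

For real $\lambda$, the solution of $y=K*(\varphi-\lambda y)$ is $K_\lambda*\varphi$, where $K_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)\ge0$. Hence $\chi=K_\lambda*(\varphi+(q+\lambda)\chi)$. For $\lambda>0$ we have $|q+\lambda|\le\lambda+\theta$ with $\theta=\|q\|_\infty^2/(2\lambda)$, so

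$$
|\chi|\le K_\lambda*\big(|\varphi|+(\lambda+\theta)|\chi|\big).
$$

Iterating bounds $|\chi|$ by the solution of the corresponding equality, which is $K_{-\theta}*|\varphi|$. Letting $\lambda\to\infty$ gives $|\chi|\le K*|\varphi|$. This is (8).

*Quadrature.* Put $f=F(\psi)$ and $\Lambda=|\xi|\langle\xi\rangle^3$. Since $|F(0)|\le|\xi|\langle\xi\rangle$, (8) gives

$$
|f|\le C\Lambda,\qquad|f(t)-f(s)|\le C\Lambda\,|I(t)-I(s)|.
$$

Let $f_j=f(t_j)$, $\hat\psi_j=\sum_{l<j}w_{j-l}f_l$ and $\bar w_j=I(t_j)-I(t_{j-1})$. Summation by parts yields

$$
\psi(t_j)-\hat\psi_j=\sum_{l<j}\int_{t_l}^{t_{l+1}}K(t_j-s)(f(s)-f_l)\,ds+\delta_jf_0+\sum_{l=1}^{j-1}\delta_{j-l}(f_l-f_{l-1}). \tag{9}
$$

For $j\ge1$, the first sum has modulus at most

$$
C\Lambda\sum_{l<j}\bar w_{j-l}\bar w_{l+1}\le C\Lambda h\,t_j^{2\alpha-1}\le C\Lambda h\,t_{j+1}^{\alpha-1}.
$$

The other terms are $O(\Lambda h^\alpha)$ for (L) and vanish for (I). For (C), use $h\le\tau$ and

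$$
\int_0^te^{-(t-s)/\tau}K(s)\,ds\le C\tau(t+\tau)^{\alpha-1}.
$$

In every case,

$$
|\hat\psi_j-\psi(t_j)|\le C\Lambda\eta_j,\qquad|F(\hat\psi_j)-f_j|\le C\Lambda\langle\xi\rangle^4\eta_j. \tag{10}
$$

*An exact identity.* For $m\le n$, define

$$
\mathcal M_m=\exp\sum_{k<m}\Big(i\xi(\hat Y_{k+1}-\hat Y_k)+\hat\psi_{n-1-k}(z_k-ah)-F(\hat\psi_{n-1-k})u_k\Big).
$$

By the Gaussian moment formula, the factor with index $k$ has conditional mean one given $\mathcal F_k$. Exchanging sums gives

$$
\sum_{k<n}\hat\psi_{n-1-k}z_k=\sum_{k<n}f_{n-1-k}(g_k-V_0h).
$$

Together with (5), this shows that $\mathcal M_n=e^{i\xi\hat Y_n-R}/\mathbb Ee^{i\xi Y_{t_n}}$, where

$$
\begin{aligned}
R={}&\Big(h\sum_{j<n}(V_0f_j+a\hat\psi_j)-\int_0^{t_n}(V_0f+a\psi)\,ds\Big)\\
&+\sum_{k<n}f_{n-1-k}(B_{k+1}-B_k)+\sum_{k<n}\big(F(\hat\psi_{n-1-k})-f_{n-1-k}\big)u_k.
\end{aligned}
$$

Both $f$ and $\psi$ have total variation at most $C\Lambda$. With (10), this bounds the first term by $C\Lambda\bar\eta$. Summation by parts bounds the second by $C\Lambda B^*$, and (10) bounds the third. Thus $|R|\le U$ for a suitable $C_0$.

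It follows that $\mathcal M_n$ is integrable. Since $|\mathcal M_m|\le\mathbb E[|\mathcal M_{m+1}|\mid\mathcal F_m]$, every $\mathcal M_m$ is integrable, and so $\mathbb E\mathcal M_n=1$. Therefore

$$
\mathbb Ee^{i\xi\hat Y_n}-\mathbb Ee^{i\xi Y_{t_n}}=\mathbb E\big[e^{i\xi\hat Y_n}(1-e^{-R})\big].
$$

Given all the $G_k$, the variable $R$ is fixed and $\hat Y_n$ is Gaussian with variance $\bar\rho^2\hat X_n$. The inequality $|1-e^{-R}|\le Ue^U$ completes the proof. ∎

### 5.2 Proof of Proposition 2.5

*Inverting the weights.* Let $r_j=w_{j+1}/w_1$. Each rule comes from a positive mixture of decaying exponentials, so $r_j=\int x^j\,\pi(dx)$ for a probability measure $\pi$ on $[0,1]$. Define $p_j$ by $r_n=\sum_{j=1}^np_jr_{n-j}$ for $n\ge1$. We claim that

$$
p_1\ge p_2\ge\dots\ge0,\qquad\sum_jp_j=1,\qquad p_1\ge c. \tag{11}
$$

On $L^2(\pi)$, let $S$ be multiplication by $x$ and let $P$ be the projection onto functions of mean zero. Insert $P+(1-P)$ between the factors of $r_n=\langle1,S^n1\rangle$ and group terms by the first occurrence of $1-P$. This gives $p_1=r_1$ and

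$$
p_j=\langle v,(PSP)^{j-2}v\rangle\quad(j\ge2),\qquad v=PS1.
$$

Monotonicity follows from $0\le PSP\le1$ and $p_2=r_2-r_1^2\le r_1$. The sum equals one because $\sum r_js^j=(1-\sum p_js^j)^{-1}$ tends to infinity as $s\uparrow1$. Finally, $p_1$ equals $2^{\alpha-1}$ for (L), equals $2^\alpha-1$ for (I), and is at least $e^{-h/\tau}\ge e^{-1}$ for (C). This proves (11).

*A balance equation.* In this subsection and in Section 5.4, we measure $g,u,B$ in units of $\sigma^2w_1^2$. Set

$$
x_0=\frac{V_0h}{\sigma^2w_1^2},\qquad d=\frac{ah}{\sigma^2w_1},\qquad\zeta_n=\sqrt{u_n}G_n-\kappa w_1u_n.
$$

Then $g_{n+1}=x_0+\sum_{k\le n}r_{n-k}(d+\zeta_k)$. For $k<0$, put $g_k=u_k=x_0$ and $B_k=0$. In terms of the operator

$$
(Dx)_n=x_n-\sum_{j\ge1}p_jx_{n-j},
$$

the recursion reads $(Dg)_{n+1}=d+\zeta_n$ for $n\ge0$. Define

$$
e_n=-(DB)_{n+1},\qquad b_n=d+\sum_{j\ge1}p_ju_{n+1-j}.
$$

Both are $\mathcal F_n$-measurable. Substituting $g_n=u_n-B_{n+1}+B_n$ gives

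$$
e_{n+1}+u_{n+1}=e_n+b_n+\zeta_n. \tag{12}
$$

Call step $s$ *active* if $u_s>0$. At an active step $B_{s+1}=0$, so

$$
e_s=\sum_{j\ge1}p_jB_{s+1-j}\ge0. \tag{13}
$$

*Overshoots.* Let $\Omega=\max_{0\le s<N}(p_1u_s+\zeta_s)^-$. For large $N$ we have $\kappa w_1\le p_1/4$, and hence

$$
\mathbb E\big[e^{-p_1(p_1u_s+\zeta_s)}\mid\mathcal F_s\big]=e^{p_1u_s(\kappa w_1-p_1/2)}\le1. \tag{14}
$$

Markov's inequality and a union bound give $\mathbb P(\Omega>y)\le Ne^{-p_1y}$.

*The current debt.* Step 0 is active. Every nonzero carry therefore has the form $B_{s+1+\ell}$, where $s$ is active and $s+1,\dots,s+\ell$ are not. At inactive steps $\zeta$ vanishes, so (12) gives

$$e_{s+m}\ge e_s+md-\Omega,\qquad 1\le m\le\ell.$$

By (11) and (13), the old debts satisfy $\sum_{j\ge1}p_{m+j}B_{s+1-j}\le e_s$. The definition of $e_{s+m}$ now yields

$$
B_{s+1+m}\le\sum_{j=1}^{m-1}p_jB_{s+1+m-j}+\Omega-md.
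$$

Solving this renewal inequality gives

$$B_{s+1+\ell}\le\sum_{m=1}^\ell r_{\ell-m}(\Omega-md).$$

At most $m_0=\min\{N,\lfloor\Omega/d\rfloor\}$ terms are positive, and $r$ is non-increasing. Consequently

$$
B^*\le\Omega\sum_{j<m_0}r_j\le\frac{\Omega\,I(m_0h)}{w_1}. \tag{15}
$$

Since $m_0h\le\min\{T,\sigma^2w_1\Omega/a\}$, multiplying by $\sigma^2w_1^2$ gives the claimed bound in the original units. Integrating the tail of $\Omega$ gives (7). ∎

### 5.3 Proof of Theorem 2.2

*Tails of the integrated variance.* For $\theta>0$, let

$$S_\theta^\pm=\max_{k\le N}(\pm\hat M_k-\theta\hat X_k/2).$$

The maximal inequality for exponential martingales gives $\mathbb P(S_\theta^\pm>y)\le e^{-\theta y}$. Insert $\hat M_k\le S_\theta^++\theta\hat X_N/2$ into (3), with $\theta$ a small constant. Writing $S$ for this $S_\theta^+$, we obtain

$$
\hat X_N\le C(1+S+B^*). \tag{16}
$$

By (7) and Doob's inequality, $\hat X_N$ and $M^*=\max_k|\hat M_k|$ are bounded in $L^2$.

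Let $m=\lfloor N/2\rfloor$. Since $B_m\ge0$, (3) also gives

$$
C(1+\theta)\hat X_m\ge V_0t_m-CS_\theta^-.
$$

Take $\theta=\langle\xi\rangle$. Then $\hat X_m\ge c/\langle\xi\rangle$ outside an event of probability at most $e^{-c\langle\xi\rangle}$. Put $\Theta=\exp(-\bar\rho^2\xi^2\hat X_m/2)$. If $|\rho|<1$, it follows that

$$
|\mathbb Ee^{i\xi\hat Y_N}|\le\|\Theta\|_2\le Ce^{-c|\xi|}. \tag{17}
$$

*First moments.* We claim that

$$
\mathbb E\,\Xi_n\le C\varepsilon_N,\qquad\mathbb E[\Theta\,\Xi_N]\le C\varepsilon_N\|\Theta\|_2. \tag{18}
$$

Because $\eta$ is non-increasing and $B\ge0$, summation by parts gives, for any $k_0<n$,

$$
\sum_{k=k_0}^{n-1}\eta_{n-1-k}u_k\le\sum_{k=k_0}^{n-1}\eta_{n-1-k}g_k+\eta_0B^*. \tag{19}
$$

We have $\mathbb Ez_k\le ah$, so $\mathbb Eg_k\le Ch$. Taking $k_0=0$ and using (6) and (7) proves the first claim.

For the second claim, take $n=N$ and $k_0=\lceil3N/4\rceil$. By monotonicity of $\eta$, the terms with $k<k_0$ contribute at most $C\bar\eta\hat X_N$ to $\Xi_N$. The weights are non-increasing and satisfy $w_j\le C/j$ for $j\le N$. For $k\ge k_0$, summation by parts therefore gives

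$$
\mathbb E[g_k\mid\mathcal F_m]\le Ch+\sigma\sum_{l<m}w_{k-l}\sqrt{u_l}G_l\le Ch(1+M^*).
$$

Since $\Theta$ is $\mathcal F_m$-measurable, (19) and Cauchy–Schwarz prove the second claim.

*Moderate frequencies.* Suppose that $\langle\xi\rangle^8\le h^{-\alpha/4}$. By (6), (16) and Proposition 2.5, the variable $U$ in Lemma 2.4 satisfies

$$
U\le\min\{|\xi|,1\}\,U',\qquad U'=Ch^{\alpha/4}(1+S+\Omega).
$$

The exponential tails of $S$ and $\Omega$ show that $\mathbb Ee^U<\infty$ and that

$$
\mathbb E[Ue^U;U'>1]\le C|\xi|\exp(-ch^{-\alpha/4})\le C|\xi|e^{-|\xi|}h.
$$

On $\{U'\le1\}$ we use $e^U\le e$. Lemma 2.4 and (18) then give part 1 in this range. If $|\rho|<1$, they also give, by (17),

$$
|\mathbb Ee^{i\xi\hat Y_N}-\mathbb Ee^{i\xi Y_T}|\le C|\xi|e^{-c|\xi|}\varepsilon_N. \tag{20}
$$

*High frequencies.* In the remaining range, $|\xi|\ge1$ and $1\le h\langle\xi\rangle^{32/\alpha}$, so part 1 is immediate. Part 1 implies pointwise convergence of the characteristic functions. The exponential bound in (17) therefore holds for $Y_T$ as well, and (20) follows for all $\xi$.

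By Fourier inversion, the distribution functions differ by at most

$$\frac1{2\pi}\int\frac{|\mathbb Ee^{i\xi\hat Y_N}-\mathbb Ee^{i\xi Y_T}|}{|\xi|}\,d\xi\le C\varepsilon_N.$$

This is part 2. ∎

### 5.4 Proof of Proposition 2.6

We first find a period with very little variance. During that period, one shock of constant size can stop the noise for a long time, and this forces a large carry.

Use the units of Section 5.2. Under rule (I), $x_0\asymp N^{2\alpha-1}$ and $d\asymp1/J$, where $J=\lceil N^{1-\alpha}\rceil$. Put $\bar p_n=\sum_{j>n}p_j$. Generating functions give $\sum_{j\le n}\bar p_jr_{n-j}=1$, and $\sum_{j\le n}r_j=(n+1)^\alpha$. With (11), this yields

$$
\bar p_n\le(n+1)^{-\alpha},\qquad p_n\le Cn^{-1-\alpha}.
$$

Write $\nabla$ for the first difference. If a sequence on $\mathbb Z$ satisfies $\|x\|_1\le m$ and $\|\nabla x\|_1\le m/L$ for some $L\ge1$, then

$$
\|Dx\|_1\le m\sum_jp_j\min\{2,j/L\}\le CmL^{-\alpha}. \tag{21}
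$$

*Step 1: a quiet period.* For a constant $A\ge1$ chosen below, define

$$
\vartheta(j)=AJ^{1/2}j^{-(1+\alpha)/2}+\frac{J}{j\log^2N}.
$$

Let $\lambda_j=0$ for $j\le0$ and $\lambda_j=\vartheta(j)$ for $j\ge J$, and interpolate linearly in between. With constants independent of $A$, we have $\sum_{j\le N}\lambda_j\le CAJ$, and $\lambda_j\le\vartheta(j)\le CAJ/j$ for $1\le j\le N$.

Put $\phi=D\lambda$, so that $\phi_j=\sum_lp_l(\lambda_j-\lambda_{j-l})$. For $j\le J$ this is nonnegative. For $J<j\le N$, split the sum at $l=j/2$ to get

$$
-\phi_j\le C\vartheta(j)j^{-\alpha}+Cj^{-1-\alpha}\sum_{l\le N}\lambda_l\le CAJj^{-1-\alpha}.
$$

In this range $\lambda_{j-1}^2\ge A^2Jj^{-1-\alpha}$. We can therefore fix $A$ so that $\phi_j\ge-\lambda_{j-1}^2/4$ for all $j\le N$.

For large $N$ we have $\max_j\lambda_j=\lambda_J\le2\log^{-2}N$. Applying (21) to $\nabla\lambda$ gives the first bound below, and splitting at $N/2$ gives the second:

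$$
\|\nabla\phi\|_1\le CJ^{-\alpha}\log^{-2}N,\qquad\sum_{j\le N}\phi_j=\sum_{j\le N}\bar p_{N-j}\lambda_j\le CJN^{-\alpha}.
$$

Define

$$
Q=\sum_{k=0}^{N-1}\lambda_{N-1-k}^2u_k,\qquad\mathcal N=\exp\Big(-\sum_{k=0}^{N-1}\lambda_{N-1-k}\sqrt{u_k}G_k-\frac Q2\Big).
$$

Successive conditioning gives $\mathbb E\mathcal N=1$. Since $D$ is a convolution operator,

$$
\sum_{k=0}^{N-1}\lambda_{N-1-k}(d+\zeta_k)=\sum_{k=0}^{N-1}\phi_{N-k}(u_k-x_0-B_{k+1}+B_k).
$$

Using $\sqrt{u_k}G_k\ge\zeta_k$ and the bounds above, we find

$$
\log\mathcal N\le d\sum_{j\le N}\lambda_j+x_0\sum_{j\le N}\phi_j+B^*\|\nabla\phi\|_1-\frac Q4\le C+\frac{CB^*}{J^\alpha\log^2N}-\frac Q4.
$$

Under the measure $\mathcal N\,d\mathbb P$, the conditional mean of $G_k$ becomes $-\lambda_{N-1-k}\sqrt{u_k}$. This adds $\lambda_{N-1-k}\le p_1/4$ to $\kappa w_1$ in (14), so the same tail bound for $\Omega$ holds. Hence $\mathbb E[\mathcal N;\Omega\le C\log N]\ge\frac12$.

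On the event $\{\Omega\le C\log N\}$, (15) gives $B^*\le CJ^\alpha\log^{1+\alpha}N$, so $\mathcal N\le Ce^{-Q/4}$. It follows that $\mathbb P(Q\le C)\ge c$.

Let $\mathcal W=\{n:J\le N-1-n<2J\}$. On $\{Q\le C\}$, consider the contribution of $u_k$ to $b_n$ for $n\in\mathcal W$, writing $j=N-1-k$.

- The $u_k$ with $J\le j<4J$ have total at most $C\log^4N$, because $\lambda_j\ge c\log^{-2}N$ there.
- Those with $j\ge4J$ and $k\ge0$ contribute at most $CQ/J$ to each $b_n$, because $p_{n+1-k}\le C\lambda_j^2/J$.
- Those with $k<0$ contribute $x_0\bar p_{n+1}\le C/J$.

Thus, with probability at least $c$,

$$
\sum_{n\in\mathcal W}b_n\le C\log^4N. \tag{22}
$$

*Step 2: a good starting time.* Put $L=\lfloor J/\log^5N\rfloor$. On the event (22), at least half of the $n$ with $n,n-L\in\mathcal W$ satisfy

$$
Lb_n+\sum_{k=n-L}^nb_k\le\frac C{\log N}. \tag{23}
$$

We can therefore fix a deterministic $n\in\mathcal W$ for which (23) has probability at least $c$.

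Let $\beta=\max_{k\le N}\mathbb EB_k$ and $\bar e_m=L^{-1}\sum_{k=m-L+1}^me_k$. Applying (21) to the averaging window gives

$$
\mathbb E|\bar e_m|\le C\beta L^{-\alpha},\qquad m<N. \tag{24}
$$

By (12), for $n-L\le k\le n$,

$$
e_n-e_k\le\sum_{l=k}^{n-1}(b_l+\sqrt{u_l}G_l).
$$

Since $u_l\le b_l/p_1$, the total conditional variance on this window is at most $C/\log N$ whenever (23) holds. Stop the noise martingale before its variance exceeds that level and apply Doob's inequality. The probability that (23) holds and $e_n>\bar e_n+\frac12$ is then at most $C/\log N$.

By (24) and Markov's inequality, either $\beta\ge cL^\alpha$, or the event

$$
\mathcal A=\{e_n\le1,\ 4Lb_n\le1\}\in\mathcal F_n
$$

has probability at least $c$. The first alternative already implies (26) below, so assume the second.

*Step 3: a long inactive period.* For $k\ge n$, (11) gives $b_k\le b_n+\sum_{l=n+1}^kp_{k+1-l}u_l$. Summing (12), we obtain on $\mathcal A$

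$$
e_m\le2+\sum_{k=n}^{m-1}\sqrt{u_k}G_k,\qquad n\le m\le n+4L. \tag{25}
$$

If no step in $[n,n+2L]$ is active, then $e$ increases by at least $d$ per step there. In that case $\bar e_{n+2L}-\bar e_{n+L}\ge dL$.

Otherwise, let $s$ be the first active step in this interval. At any active step $k$, (11) and (13) give $e_{k+1}\le e_k$. Equation (12) then gives

$$
u_{k+1}\ge d+\sqrt{u_k}G_k.
$$

Let $s'$ be the first $k\ge s$ with $u_k\ge\frac14$. Consider the event that $G_k\in[1,2]$ for $s\le k<s'$ and that $G_{s'}\le-14$. Before $s'$ it forces $u_{k+1}\ge\max\{d,\sqrt{u_k}\}$, so $s'-s\le C\log\log N$. Its conditional probability given $\mathcal F_s$ is therefore at least $(\log N)^{-C}$.

On this event, $u_k$ at least doubles at each step before $s'$. Hence $\sum_{s\le k<s'}\sqrt{u_k}\le2$, and

$$
\sum_{k=n}^{s'}\sqrt{u_k}G_k\le4-7=-3.
$$

By (25), $e_{s'+1}\le-1$. By (13), step $s'+1$ is inactive and adds no noise. Induction gives $e_m\le-1$ for all $s'<m\le n+4L$. Since $s'\le n+3L$, we conclude that $\bar e_{n+4L}\le-1$.

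As $dL\ge c\log^{-5}N$, the two cases together give

$$
\mathbb E\big(|\bar e_{n+L}|+|\bar e_{n+2L}|+|\bar e_{n+4L}|\big)\ge(\log N)^{-C}.
$$

Because $n+4L<N$, (24) now yields

$$
\beta\ge L^\alpha(\log N)^{-C}. \tag{26}
$$

Returning to the original units multiplies this by $\sigma^2w_1^2\asymp h^{2\alpha}$. Since $h^{2\alpha}J^\alpha\asymp h^{\alpha+\alpha^2}$, the proposition follows. ∎

### 5.5 Proof of Theorem 2.3

Let $y(t)=at-\kappa\mathbb EX_t$. Taking expectations in (1) gives $y=(a-\kappa V_0)t-\kappa K*y$, so

$$
y'(t)=(a-\kappa V_0)E_\alpha(-\kappa t^\alpha).
$$

The Mittag-Leffler factor lies between two positive constants on $[0,T]$.

Put $\mathcal E_n=\mathbb E\hat X_n-\mathbb EX_{t_n}=-2(\mathbb E\hat Y_n-\mathbb EY_{t_n})$. From (1) and (3),

$$
\mathcal E_n+\kappa\sum_{k<n}w_{n-k}\mathcal E_k=\mathbb EB_n-q_n,\qquad q_n=(K*y)(t_n)-\sum_{k<n}w_{n-k}y(t_k).
$$

Hence $\max_n|\mathcal E_n|\ge c\max_n|\mathbb EB_n-q_n|$.

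Expand $q_n$ as in (9), with $y$ in place of $f$. Every nonzero term has the sign of $a-\kappa V_0$. Since $K(T-s)$ increases in $s$, we get

$$
|q_N|\ge c\,|a-\kappa V_0|\Big(h+h\sum_{j<N}\delta_j\Big).
$$

For (L), $\delta_j\ge\delta_1\ge ch^\alpha$ when $j\ge1$. For (C), (4) gives $\delta_j\ge c\tau^\alpha$ when $\tau\le t_j\le2\tau$. So if $a\ne\kappa V_0$, then $|q_N|\ge ch^\nu$ for (L) and (C), and $|q_N|\ge ch$ for (I).

If $a<\kappa V_0$, then $\mathbb EB_n-q_n=\mathbb EB_n+|q_n|$. The bounds on $q_N$, together with Proposition 2.6 for rule (I), prove the first assertion.

In the three cases where only $a\ne\kappa V_0$ is assumed, (7) gives $\mathbb EB_N=o(h^\nu)$, so $q_N$ dominates.

For rule (I) with $\alpha+\alpha^2<1$, we have $|q_n|\le Ch$ for all $n$. The carry then dominates by Proposition 2.6, whatever the parameters. ∎
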